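# Delay Stability of Max-Weight Dynamics below Power Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative random variable $A$ has a *power moment* if $\mathbb E[A^{1+\gamma}]<\infty$ for some $\gamma>0$. For Max-Weight networks whose arrivals have power moments, Sharifnassab and Tsitsiklis characterized robust delay stability by a jumping fluid condition. We examine how much of this theory survives under weaker moment assumptions.

For every nondecreasing function $\Psi(a)=a^{o(1)}$, we construct a fourteen-queue network, with real service rates, in which a light-tailed queue is robustly delay stable for all positive tail exponents of the heavy-tailed flows. The same queue is delay unstable under certain i.i.d. arrivals that have the nominal rates and satisfy $\mathbb E[A\Psi(A)]<\infty$.

We also give an explicit four-queue network and rate vector for which the condition $\mathbb E[A(\log^+A)^p]<\infty$ on a single heavy-tailed i.i.d. flow guarantees delay stability of a given queue exactly when $p\ge1$. This network disproves the conjecture of Sharifnassab and Tsitsiklis on Lyapunov functions. Finally, we show that the jumping fluid criterion fails for zero tail exponents, but that, for positive nominal rates, it does characterize robust delay stability under uniformly integrable heavy-tailed traffic.

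## 1. Introduction

Under Max-Weight scheduling [12], a queue with light-tailed arrivals can have unbounded expected length because it shares service with queues that receive heavy-tailed traffic [6, 7]. Sharifnassab and Tsitsiklis [10] determined when this happens, in a formulation that allows small perturbations of the arrival rates. Their criterion examines fluid trajectories with upward jumps. A jump at queue $j$ costs the tail exponent $\gamma_j$, and the total cost may not exceed one.

Their theorem requires every $\gamma_j$ to be positive, and they leave the case $\gamma_j=0$ open. They also conjecture that a queue that is robustly delay stable for *all* positive exponents of the heavy-tailed flows has a Lyapunov function of a special kind. Both questions concern the limit $\gamma_j\downarrow0$. Suppose that a queue withstands every power-law tail with a finite mean. Does it withstand every finite-mean tail, or at least every tail with some moment condition weaker than a power?

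### 1.1. Our contributions

(a) In general, no weaker moment condition is enough. For each subpolynomial $\Psi$, there is a network in which a queue is robustly delay stable for all positive exponents, but is delay unstable for some i.i.d. arrivals with exactly the nominal rates and $\mathbb E[A\Psi(A)]<\infty$ (Theorem 4.1).

(b) A particular network can have its own threshold strictly between the first moment and the power moments. In a four-queue example with integer data, the threshold on the scale of logarithmic moments is $\mathbb E[A\log^+A]<\infty$. The example has no special Lyapunov function, so the conjecture is false (Theorem 4.2). With positive nominal rates, no counterexample has fewer queues (Proposition 4.4).

(c) The criterion of [10] is false for zero exponents. With positive nominal rates, however, it is necessary and sufficient for robust delay stability over the class of uniformly integrable heavy-tailed arrivals. This is exactly the property that special Lyapunov functions certify (Theorem 4.3).

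### 1.2. Related works on multiple big jumps and critical rates

The closest work is [10]. We borrow from it the attraction property of reachable sets, the use of jump thresholds that increase into the past, and the idea of making the stochastic system emulate a jumping trajectory. Piecewise linear Lyapunov certificates for delay stability appear in [7].

Rare events caused by a fixed finite number of big jumps are studied in [3, 5, 9]. In our instability proofs, the number of jumps grows without bound with the time horizon. Blanchet and Murthy [2] showed, for a two-server queue, that finer features of the input distribution matter at critical loads.

Two further ideas are classical. A sum of i.i.d. variables with a barely finite mean typically falls short of its expectation, as in Feller's unfavorable "fair" games [4]. An irrational rotation that nearly touches a half-space is familiar from positivity problems for linear recurrences [8]. We realize such a rotation inside a Max-Weight network, in a way that arbitrary jumps cannot circumvent.

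### 1.3. Outline

Section 2 gives the model, Section 3 the four-queue example, and Section 4 the results. Section 5 states two probabilistic bounds. Sections 6–8 derive the results from a sequence of lemmas, which are proved in Appendices A–C. Section 9 concludes.

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean norm, $d(q,W)$ for the distance from a point to a set, and $e_j$ for a unit vector. The all-ones vector is $\mathbf 1$, and $\mathbf 1_H$ is the indicator vector of $H$. The relations $\succeq$ and $\succ$ are componentwise. A dot denotes a right derivative.

## 2. The model

### 2.1. Network model and robust delay stability

We use the model of [10]. There are $\ell$ queues and a finite set $\mathcal M\subset\mathbb R_+^\ell$ of service vectors, closed under replacing entries by zero. Let $\mathcal M(q)$ be the set of $\mu\in\mathcal M$ that maximize the weight $\mu^Tq$. Then $Q(0)=0$ and
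$$Q(t+1)=[Q(t)-\mu(t)]^++A(t),\qquad \mu(t)\in\mathcal M(Q(t)).$$
Ties may be broken by any rule based on the past. The arrivals $A_j(t)\ge0$ are independent over $j$ and $t$. Queue $m$ is *delay stable* if $\sup_t\mathbb E[Q_m(t)]<\infty$.

The *tail exponent* $\gamma_j$ is the supremum of those $\gamma$ for which a single random variable with a finite moment of order $1+\gamma$ stochastically dominates every $A_j(t)$. The process is *light-tailed* if $\gamma_j>1$.

Throughout, the nominal rate vector satisfies $\lambda^*\succ0$. Queue $m$ is *robustly delay stable* (RDS) for an exponent vector $\gamma$ if, for some $\delta>0$, it is delay stable under all arrivals with exponents $\gamma$ and $\sup_t\|\mathbb E A(t)-\lambda^*\|\le\delta$.

We fix a set $H$ of queues that may be heavy-tailed, with $m\notin H$, and put
$$\Gamma=\{\gamma:\ \gamma_j>0\text{ for }j\in H,\quad \gamma_j>1\text{ for }j\notin H\}.$$

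### 2.2. Jumping fluid trajectories

An *$\epsilon$-JF trajectory* is a nonnegative right-continuous function that vanishes for $t<0$, has finitely many upward jumps, and otherwise follows
$$\dot q(t)\in\lambda(t)-\operatorname{conv}\mathcal M(q(t)).$$
Here $\lambda(\cdot)\succeq0$ is piecewise constant with finitely many pieces, and $\|\lambda(t)-\lambda^*\|\le\epsilon$. Jumps are counted separately in each component. The rates and jumps determine a unique trajectory [10, 11]. If $q(\cdot)$ is a trajectory, so is $q(c\,\cdot)/c$ for $c>0$.

The definition of $\mathcal M(\cdot)$ gives
$$(\mu-\nu)^T(q-p)\ge0\qquad\text{for }\mu\in\operatorname{conv}\mathcal M(q),\ \nu\in\operatorname{conv}\mathcal M(p).\tag{2.1}$$
In particular, the fluid dynamics are nonexpansive.

We specify a network by listing vectors $\mu^i$, from which $\mathcal M$ is obtained by zeroing entries. Between jumps,
$$\dot q=\lambda(t)-\sum_i\alpha_i\mu^i+r.\tag{2.2}$$
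Here $\alpha$ is a probability vector on the listed vectors of maximum weight, and the *reflection term* $r\succeq0$ vanishes at nonempty queues. Conversely, every such drift with $r\preceq\sum_i\alpha_i\mu^i$ is admissible.

Condition $\mathrm{RJF}(\gamma)$ says that, for some $\epsilon>0$, we have $q_m\equiv0$ on every $\epsilon$-JF trajectory whose jump counts satisfy $\sum_j\gamma_jn_j\le1$. We write $\mathrm{JF}(\epsilon,n)$ if $q_m\equiv0$ on every $\epsilon$-JF trajectory with at most $n$ jumps, all at queues in $H$. We write $\mathrm{JF}(\epsilon,\infty)$ if this holds for all $n$.

### 2.3. Known results

A *special $\epsilon$-Lyapunov function* is a 1-Lipschitz function $V:\mathbb R^\ell_+\to\mathbb R_+$ with the following properties. It vanishes at $0$, is positive when $q_m>0$, and is nonincreasing in the coordinates in $H$. While positive, it decreases at rate at least $\epsilon$ along every jump-free fluid path with rate $\lambda^*$.

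We use three results from [10, Sections 5 and 6].

- **(F1)** For $\gamma\succ0$, queue $m$ is RDS if and only if $\mathrm{RJF}(\gamma)$ holds. Thus it is RDS for all $\gamma\in\Gamma$ if and only if for each $n$ there is an $\epsilon>0$ with $\mathrm{JF}(\epsilon,n)$.
- **(F2)** A special $\epsilon$-Lyapunov function exists if and only if $\mathrm{JF}(\epsilon,\infty)$ holds.
- **(F3)** Such a function exists if queue $m$ is delay stable under all arrivals with exponents in $\Gamma$ and means within $\epsilon$ of $\lambda^*$.

The conjecture in [10, Section 6] is that RDS for all $\gamma\in\Gamma$ implies the existence of a special $\epsilon$-Lyapunov function for some $\epsilon>0$.

## 3. A four-queue example and the effect of many jumps

Let $H=\{1\}$ and $m=4$, and take the service vectors
$$\mu^1=(10,0,0,6),\quad\mu^2=(9,1,0,6),\quad\mu^3=(4,3,3,6),\quad\mu^4=(2,2,5,0).\tag{3.1}$$
Let $\lambda^*=(1,2,1,5)$. Since $\mu^3\succ\lambda^*$, this rate is in the interior of the capacity region $\operatorname{conv}\mathcal M$.

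Write $(h,x,y)=(q_1,q_2,q_3)$, and set
$$z=x-y,\qquad v=h-x,\qquad s=5v+3z,\qquad w=h+x-2y=\frac{s+7z}{5}.$$
The differences between weights are
$$(\mu^1-\mu^2)^Tq=v,\qquad(\mu^2-\mu^3)^Tq=s,\qquad(\mu^3-\mu^4)^Tq=h+w+6q_4.\tag{3.2}$$
The nominal drifts, without reflection, are as follows.

| | $\dot y$ | $\dot z$ | $\dot v$ | $\dot s$ | $\dot w$ |
|---|---|---|---|---|---|
| $\mu^1$ | $1$ | $1$ | $-11$ | $-52$ | $-9$ |
| $\mu^2$ | $1$ | $0$ | $-9$ | $-45$ | $-9$ |
| $\mu^3$ | $-2$ | $1$ | $-2$ | $-7$ | $0$ |

Informally, $\mu^2$ is used in the wedge $0\le s\le3z$. Each passage through the wedge preserves $z$ and adds $z/15$ to $y$, and each new passage needs a jump. After $n$ passages, $w/y$ is of order $1/n$.

The system then drains under $\mu^3$, which preserves $w$. Queue 4 stays empty as long as $w\ge0$. Thus $n$ jumps do no harm on their own, but a deficit of order $1/n$ in the first arrival rate makes them harmful.

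## 4. Main results

**Theorem 4.1.** *Let $\Psi:\mathbb R_+\to[1,\infty)$ be nondecreasing, with $\log\Psi(a)/\log a\to0$ as $a\to\infty$. There exist a network with fourteen queues and real service rates, a rate vector $\lambda^*$ in the interior of its capacity region, a set $H$, and a queue $m\notin H$ such that:*

*(a) Queue $m$ is RDS for every $\gamma\in\Gamma$.*

*(b) Queue $m$ is not delay stable under certain i.i.d. arrivals that have mean exactly $\lambda^*$, are deterministic outside $H$, and satisfy $\mathbb E[A_j\Psi(A_j)]<\infty$ for all $j$.*

**Theorem 4.2.** *Consider the network (3.1), with $\lambda^*=(1,2,1,5)$.*

*(a) Queue 4 is RDS for every $\gamma\in\Gamma$, but there is no special $\epsilon$-Lyapunov function for any $\epsilon>0$.*

*For parts (b) and (c), let the arrivals be i.i.d. with mean $\lambda^*$, and light-tailed at queues 2, 3 and 4.*

*(b) If $\mathbb E[A_1\log^+A_1]<\infty$, then queue 4 is delay stable. If also $A_2,A_3,A_4$ have moments of all orders, then every moment of $Q_4(t)$ is bounded in $t$.*

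*(c) For each $p\in(0,1)$, there is a law for $A_1$ with $\mathbb E[A_1(\log^+A_1)^p]<\infty$ under which $\mathbb E[Q_4(T)]=T^{1-o(1)}$.*

**Theorem 4.3.** *(a) For the network (3.1), with $\lambda^*=(2,2,1,5)$ and $\gamma=(0,\infty,\infty,\infty)$, condition $\mathrm{RJF}(\gamma)$ holds but queue 4 is not RDS.*

*(b) For any network and any $\lambda^*\succ0$, the following are equivalent:*

1. *$\mathrm{RJF}(\gamma)$ holds when $\gamma$ is zero on $H$ and greater than one elsewhere.*
2. *A special $\epsilon$-Lyapunov function exists for some $\epsilon>0$.*
3. *For some $\delta>0$, queue $m$ is delay stable whenever the arrival means are within $\delta$ of $\lambda^*$, the family $\{A_j(t)\}_{t\ge0}$ is uniformly integrable for each $j\in H$, and the other arrivals are light-tailed.*

**Proposition 4.4.** *If $\ell\le3$ and $\lambda^*\succ0$, then RDS for all $\gamma\in\Gamma$ implies that a special $\epsilon$-Lyapunov function exists for some $\epsilon>0$.*

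### 4.1. Some intuition

Part of the mean of a heavy-tailed flow comes from arrivals too large to be seen in a typical window of length $T$. The flow therefore behaves as if its rate were lower by some amount $\delta_T$. For a density $a^{-2-o(1)}$, both $\delta_T$ and the probability of a prescribed big jump are $T^{-o(1)}$. Delay stability then depends on how many jumps are needed to exploit a deficit $\delta$.

In Section 3, about $1/\delta$ jumps are needed. The transition is therefore near $\delta_T=1/\log T$, which corresponds to the moment $A\log A$. For Theorem 4.1, we build a network in which, along a sequence of deficits, the required number of jumps grows as slowly as we wish.

### 4.2. Remarks

*Dependence on $\Psi$.* The network in Theorem 4.1 depends on $\Psi$ through one real parameter, which is chosen by a category argument. We do not claim that its service rates are rational.

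*The threshold.* Theorem 4.2 identifies which logarithmic moments guarantee delay stability for every law. It does not assert instability for every law with $\mathbb E[A_1\log^+A_1]=\infty$.

## 5. Two probabilistic bounds

We need bounds that remain useful when the number of jumps grows and the margin $\epsilon$ shrinks. Both lemmas are proved in Appendix A.

**Lemma 5.1.** *Fix a network, $\lambda^*$, and $r\ge1$. There are constants $C,x_0$ with the following property. Let $x\ge x_0$, $1\le n\le\infty$, $\epsilon\le\min_j\lambda_j^*$, and $x^{-1/8}\le\beta\le\min\{1,\epsilon\}$. Suppose that $\mathrm{JF}(\epsilon,n)$ holds and that, for all $t$,*
$$\|\mathbb EA(t)-\lambda^*\|\le\epsilon-\beta,\qquad\sum_j\mathbb E\big[(A_j(t)-x^{1/4})^+\big]\le\frac\beta{16}.\tag{5.1}$$
*Let $\bar A_j$ dominate every $A_j(t)$, and put $G_j=\mathbb E[\bar A_j\log\bar A_j;\ \bar A_j>x/\log^2x]$. Then, for all $T$,*
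$$\mathbb P(Q_m(T)>4x)\le x^{-r}+\frac C\beta\sum_{j\notin H}G_j+\Big(\frac{C}{n\beta}\sum_{j\in H}G_j\Big)^n,\tag{5.2}$$
*where the last term is omitted if $n=\infty$.*

For a light-tailed process, we can choose $\bar A_j$ so that $G_j=O(x^{-1-c})$ for some $c>0$.

Call a law *regular* if it has a finite mean and has density $L(a)/a^2$ for all large $a$, where $L$ is positive, nonincreasing and slowly varying. Given such an $L$ with $\int^\infty L(a)\,da/a<\infty$, any positive mean can be obtained: start the density sufficiently far out and put the remaining mass at one point.

For a regular law and large $T$, define $b$ and $\delta_T$ by
$$\mathbb P(A>b)=1/T,\qquad\delta_T=\mathbb E[A]-\mathbb E[A\mid A\le b].$$
Karamata's theorem [1, Section 1.5.6] gives
$$\mathbb P(A>b)\sim L(b)/b,\qquad \mathbb E[A^2;A\le b]\sim bL(b),\qquad L(b)=o\Big(\int_b^\infty L(a)\frac{da}a\Big).$$
It follows that
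$$\log b\sim\log T,\quad\delta_T\sim\int_b^\infty L(a)\frac{da}a,\quad T\,\mathbb E[A^2\mid A\le b]\sim b^2,\quad b=o(\delta_TT).\tag{5.3}$$
In particular, $\delta_T\to0$ and $\delta_T=T^{-o(1)}$.

A *$(\delta,C)$-witness* is a trajectory on $[0,1]$ with constant rate $\lambda^*-\delta\mathbf 1_H$ and the following properties:

- It has $n$ jumps, where $1\le n\le C/\delta$. They occur at queues in $H$ and have sizes in $[\delta/C,C]$.
- The jump times are at distance at least $\delta/C$ from each other and from time 1.
- It satisfies $q_m(1)\ge\delta/C$.

**Lemma 5.2.** *Fix $C$ and i.i.d. arrivals with mean $\lambda^*$, a common regular law on $H$, and finite variances outside $H$. There is a $T_0$ such that the following holds for every $T\ge T_0$ and every network whose service vectors have norm at most $C$. If there is a $(\delta_T,C)$-witness with $n$ jumps, then*
$$\mathbb E[Q_m(T)]\ge\delta_TT\,\big(\delta_T^7L(T)\big)^n.$$

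## 6. Proof of Theorem 4.1

### 6.1. Outline of the proof

Differences between queue lengths store a vector $X$. Jumps allow five oblique projections to act on $X$, fully or partially. Applied fully and in cyclic order, they produce an irrational rotation combined with a contraction. Every other use produces a nonnegative combination of points on this orbit and unit vectors.

Queue $m$ loses service when a linear form $\varphi(X)$ becomes negative. We choose $\varphi$ to be positive on the orbit, but extremely small at some of its points. The lemmas are proved in Appendix B.

### 6.2. A rotation made of projections

Let $\theta=1/10$ and $\omega=(-3+4i)/5$. The only roots of unity in $\mathbb Q(i)$ are $\pm1$ and $\pm i$. Hence $\Omega=\{\omega^{5k}:k\ge0\}$ is dense in the unit circle.

Index the coordinates of $\mathbb R^6$ by $0,\dots,5$. For $j=0,\dots,4$, with indices taken modulo 5, define
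$$z_j(X)=X_j-0.002X_{j+2}-0.014X_{j+3}-0.08X_{j+4},$$
$$d_j=\theta e_{j+1}-e_j,\qquad\pi_jX=X+z_j(X)d_j.$$
These formulas do not involve $X_5$. Call $\sigma(X)=\mathbf 1^TX$ the *mass* of $X$. Then $z_j(d_j)=-1$, $z_j(\mathbf 1)=0.904$, and $\sigma(d_j)=-(1-\theta)$.

Given $X^0$, let $X^{g+1}=\pi_{g\bmod5}X^g$. The *tokens of generation $g$* are $X^g$ and $\theta^ge_0,\dots,\theta^ge_4$. We also count $e_5$ as a token of generation 0.

**Lemma 6.1.** *There exist $X^0\succeq-\frac12\mathbf 1$ with $X^0_5=0$, and linear forms $\varphi_\chi$ depending continuously on a unit complex number $\chi$, such that:*

*(a) If $Y$ is a token and $z_j(Y)>0$, then $\pi_jY$ is a token of the next generation. Also, $u_g:=z_{g\bmod5}(X^g)\in[\theta^g/2,2\theta^g]$.*

*(b) A token $Y$ of generation $g$ satisfies $\sigma(Y)\in[\theta^g/2,2\theta^g]$ and $z_j(Y)\le(1+\theta/2)\sigma(Y)$ for all $j$.*

*(c) We have $\varphi_\chi(e_0)=\varphi_\chi(e_5)=1$ and $\varphi_\chi(e_i)\ge1$ for all $i$. If $5\mid g$, then $\varphi_\chi(X^g)=\theta^g|\chi-\omega^g|^2/2$. Otherwise, $\varphi_\chi(X^g)\ge\theta^g$.*

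### 6.3. Defining the network

The *core network* has thirteen queues, with lengths $y$, $x_0,\dots,x_5$, and $h_0,\dots,h_5$. The set $H$ consists of $x_5$ and all the $h_j$. Every core queue has the same nominal rate, taken large enough that all service vectors below are nonnegative for every $\chi$.

Put $X=x-y\mathbf 1$ and $d_5=X^0$. For a large constant $R$, let $\mu^I$ be the service vector with nominal drifts
$$\dot y=-2,\qquad\dot x_i=-1,\qquad\dot h_j=-R.$$
For a linear form $F$ in the queue lengths, *schedule $F$* means the service vector $\mu^I+\nabla F$. Its weight exceeds that of $\mu^I$ by $F$. The listed schedules are $0$ and
$$s_j=h_j-3y-(2\cdot\mathbf 1+d_j)^Tx\quad(0\le j\le5),$$
$$\tilde s_j=s_j+\frac2K\big(s_j-Kz_j(X)\big)\quad(0\le j\le4),$$
where $K=R+4+(2\cdot\mathbf 1+d_0)^T(\mathbf 1+d_0)$. For large $R$, they have the following properties.

**(P1)** Under schedule $s_j$, the nominal drifts are $\dot y=1$ and $\dot X=d_j$. If $j\le4$, then also $\dot s_j=-K$. Under schedules $0$ and $\tilde s_j$, the nominal drifts of $X$ are, respectively,
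$$\mathbf 1\qquad\text{and}\qquad d_j+\tfrac2K(d_j-\mathbf 1)+2\nabla z_j+2z_j(\mathbf 1)\mathbf 1.$$
Both are $\succeq\frac12\mathbf 1$ when $K\ge40$.

**(P2)** If $j\le4$ and $s_j$ has maximum weight, then $0\le s_j\le Kz_j(X)$. This follows by comparing it with $0$ and $\tilde s_j$.

**(P3)** If $h_j=0$, then $s_j\le0$ and, for $j\le4$, $\tilde s_j\le0$, since all coefficients of $x$ and $y$ in these forms are negative. If $h_j>0$ and the rates are within 1 of $\lambda^*$, then between jumps these forms decrease at rate at least $K-C_0$. The constant $C_0$ is independent of $R$, because the speeds of $x$ and $y$ are bounded independently of $R$.

Fix $R$ so large that $K\ge40$, $K>C_0$, and
$$\frac{K(1+\theta/2)}{K-C_0}\le1+\theta.\tag{6.1}$$

Let $\nabla\varphi_\chi$ denote the gradient of $\varphi_\chi(X)$ with respect to the core queue lengths. Fix $\kappa>0$ with $\kappa(2+\|\nabla\varphi_\chi\|^2)<1/2$ for all $\chi$.

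The network $\mathcal N_\chi$ has one additional queue $m$, with nominal rate $\kappa$. Each listed core vector $\mu$ gives two listed vectors: the *normal* version $(\mu,2\kappa)$ and the *alarm* version $(\mu-\kappa\nabla\varphi_\chi,0)$. The alarm weight minus the normal weight is
$$\kappa\big(-\varphi_\chi(X)-2q_m\big).\tag{6.2}$$
Since $(\mu^I,2\kappa)\succ\lambda^*$, the nominal rate is in the interior of the capacity region.

### 6.4. Deterministic analysis of the dynamics

**Lemma 6.2.** *If $\chi\notin\Omega$, then for each $n$ there is an $\epsilon>0$ such that $\mathcal N_\chi$ satisfies $\mathrm{JF}(\epsilon,n)$.*

**Lemma 6.3.** *For each positive multiple $G$ of 5, there is a constant $C_G$ with the following property. For all sufficiently small $\delta>0$ and all $\chi$ with $|\chi-\omega^G|\le\delta$, the network $\mathcal N_\chi$ has a $(\delta,C_G)$-witness with $G+1$ jumps.*

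### 6.5. Choosing the arrivals and the parameter

For $u\ge1$, let
$$\eta(u)=\sup_{v\ge u}\frac{\log\Psi(e^v)}v,\qquad f(u)=\eta(1)+\int_1^u\eta(v)\,dv.$$
Then $\eta$ decreases to zero, and $f(u)\ge u\eta(u)\ge\log\Psi(e^u)$. Hence $L(a)=e^{-f(\log a)}/\log^2a$ is nonincreasing and slowly varying, and $\int^\infty\Psi(a)L(a)\,da/a<\infty$.

Give the queues in $H$ a common regular law with this $L$ and with the nominal mean. Give the other queues deterministic arrivals. The moment condition in part (b) then holds.

Fix an integer $N$ and a positive multiple $G$ of 5. The service vectors are bounded uniformly in $\chi$. Lemmas 5.2 and 6.3 therefore give, for large $T$ and uniformly over $|\chi-\omega^G|\le\delta_T$,
$$\mathbb E[Q_m(T)]\ge\delta_TT\big(\delta_T^7L(T)\big)^{G+1}=T^{1-o(1)}.$$
Choose $T$ so that this bound exceeds $N$. We obtain an open arc around $\omega^G$ on which $\sup_t\mathbb E[Q_m(t)]>N$.

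The union $O_N$ of these arcs over $G$ is open and dense. Since $\Omega$ is countable, Baire's theorem gives a point $\chi\in\bigcap_NO_N\setminus\Omega$. The network $\mathcal N_\chi$ satisfies (b) by construction, and it satisfies (a) by Lemma 6.2 and (F1). ∎

## 7. Proof of Theorem 4.2

The following lemma, proved in Appendix C, makes Section 3 precise.

**Lemma 7.1.** *Consider the network (3.1).*

*(a) For $\lambda^*=(1,2,1,5)$, condition $\mathrm{JF}(\epsilon_n,n)$ holds with $\epsilon_n=1/(10(n+3))$.*

*(b) For the same $\lambda^*$ and every $\delta\in(0,1/5]$, there is a $(\delta,320)$-witness.*

*(c) For $\lambda^*=(2,2,1,5)$, condition $\mathrm{JF}(1/3,\infty)$ holds.*

**Part (a).** Lemma 7.1(a) and (F1) give RDS for all $\gamma\in\Gamma$. By Lemma 7.1(b), $\mathrm{JF}(\epsilon,\infty)$ fails for every $\epsilon>0$. By (F2), no special Lyapunov function exists.

**Part (b).** Apply Lemma 5.1 with $n=\lceil r\log x\rceil$ and $\epsilon=\beta=\epsilon_n$. The moment assumptions give $\mathbb E[(A_j-x^{1/4})^+]=o(1/\log x)$ for every $j$, so (5.1) holds for large $x$.

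We have $n\beta\ge1/40$ and $G_1\to0$. The last term of (5.2) is therefore eventually at most $e^{-n}\le x^{-r}$, and
$$\sup_T\mathbb P(Q_4(T)>4x)\le2x^{-r}+O(\log x)(G_2+G_3+G_4).$$
For $r=2$, this is integrable at infinity. If the light-tailed arrivals have all moments, the second term decays faster than every power, and $r$ is arbitrary.

**Part (c).** Choose $p'\in(p,1)$ and a regular law of mean 1 with $L(a)=(\log a)^{-1-p'}$. It has the required moment, and (5.3) gives $\delta_T\sim(\log T)^{-p'}/p'$. The witness in Lemma 7.1(b) has $O((\log T)^{p'})$ jumps. By Lemma 5.2,
$$\mathbb E[Q_4(T)]\ge T\exp\big(-O((\log T)^{p'}\log\log T)\big)=T^{1-o(1)}.$$
The matching upper bound is $\mathbb E[Q_4(T)]\le5T$. ∎

## 8. Proofs of Theorem 4.3 and Proposition 4.4

### 8.1. Proof of Theorem 4.3

For part (a), the RJF condition follows from Lemma 7.1(c). Let the arrivals at queues 2–4 be deterministic, and let $A_1(t)=B(t)+Z(t)$. The $B(t)$ are i.i.d. with a law from the proof of Theorem 4.2(c). Independently, $Z(t)$ equals $4^{t+1}$ with probability $4^{-t-1}$, and is zero otherwise.

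Then $\mathbb E A_1(t)=2$. The tail exponent is zero, because the means are bounded and $B(t)$ has no power moment. With probability at least $2/3$, every $Z(t)$ vanishes. Conditional on this event, the system is that of Theorem 4.2(c). Thus $\mathbb E[Q_4(T)]\to\infty$.

For part (b), statement 1 says that $\mathrm{JF}(\epsilon,\infty)$ holds for some $\epsilon>0$. It is equivalent to statement 2 by (F2). A positive tail exponent implies uniform integrability, so statement 3 implies statement 2 by (F3).

Finally, assume statement 1, and reduce $\epsilon$ so that $\epsilon\le\min\{1,\min_j\lambda_j^*\}$. Let $0<\delta<\epsilon$ and $\beta=\epsilon-\delta$. For arrivals as in statement 3, uniform integrability gives (5.1) for large $x$. Lemma 5.1, with $n=\infty$ and $r=2$, gives an integrable tail bound that is uniform in time. ∎

### 8.2. Proof of Proposition 4.4

The case $H=\emptyset$ follows directly from (F1) and (F2). Otherwise, choose $\epsilon$ with $\mathrm{JF}(\epsilon,2)$. Let $R_k$ be the cone of states reachable by $\epsilon$-JF trajectories with at most $k$ jumps in $H$. It is invariant under the perturbed fluid dynamics. It suffices to show that $R_1$ or $R_2$ is closed under jumps, since then $\mathrm{JF}(\epsilon,\infty)$ holds and (F2) applies.

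If $H$ contains every queue other than $m$, then $R_2=\{q\succeq0:q_m=0\}$, which is closed under jumps.

The remaining case is $\ell=3$, $H=\{1\}$ and $m=3$. Here $R_1$ lies in the plane $q_3=0$. Take $q\in R_1$ and $a>0$. If $q\in R_0$ or $q_2=0$, then clearly $q+ae_1\in R_1$.

Otherwise, a trajectory reaching $q$ has one jump and does not visit $0$ between that jump and $q$. Follow it backward from $q$ to the state $p$ just after the jump, and then follow the half-line $p+\mathbb R_+e_1$. This path lies in $R_1\setminus\{0\}$, and its angle with $e_1$ varies continuously and tends to zero. It therefore meets the ray through $q+ae_1$. Since $R_1$ is a cone, $q+ae_1\in R_1$. ∎

## 9. Discussion

### 9.1. Framing and results

Robust delay stability for all positive exponents is strictly weaker than the existence of a special Lyapunov function. The latter is equivalent to robust delay stability under uniformly integrable heavy-tailed traffic. The difference is visible for i.i.d. arrivals at exactly the nominal rates, and no single subpolynomial moment assumption removes it in all networks.

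### 9.2. Open problems

(a) Our examples use specially chosen rates. Can the conjecture of [10] fail on a set of rates of positive measure?

(b) Which moment thresholds can occur when all service vectors have entries in $\{0,1\}$?

## References

[1] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

[2] J. Blanchet and K. Murthy, *Tail asymptotics for delay in a half-loaded GI/GI/2 queue with heavy-tailed job sizes*, arXiv:1502.04431.

[3] B. Chen, J. Blanchet, C.-H. Rhee, and B. Zwart, *Efficient rare-event simulation for multiple jump events in regularly varying random walks and compound Poisson processes*, Math. Oper. Res. 44 (2019).

[4] W. Feller, *Note on the law of large numbers and "fair" games*, Ann. Math. Statist. 16 (1945).

[5] S. Foss and D. Korshunov, *On large delays in multi-server queues with heavy tails*, Math. Oper. Res. 37 (2012).

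[6] M. G. Markakis, E. Modiano, and J. N. Tsitsiklis, *Max-Weight scheduling in queueing networks with heavy-tailed traffic*, IEEE/ACM Trans. Netw. 22 (2014).

[7] M. G. Markakis, E. Modiano, and J. N. Tsitsiklis, *Delay analysis of the Max-Weight policy under heavy-tailed traffic via fluid approximations*, Math. Oper. Res. 43 (2018).

[8] J. Ouaknine and J. Worrell, *Positivity problems for low-order linear recurrence sequences*, Proc. SODA, 2014.

[9] C.-H. Rhee, J. Blanchet, and B. Zwart, *Sample path large deviations for Lévy processes and random walks with regularly varying increments*, Ann. Probab. 47 (2019).

[10] A. Sharifnassab and J. N. Tsitsiklis, *Jumping fluid models and delay stability of Max-Weight dynamics under heavy-tailed traffic*, Stochastic Systems 13 (2023), 399–437. Section numbers refer to arXiv:2111.07420.

[11] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, *Fluctuation bounds for the Max-Weight policy, with applications to state space collapse*, Stochastic Systems 10 (2020); arXiv:1810.09180.

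[12] L. Tassiulas and A. Ephremides, *Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks*, IEEE Trans. Automat. Control 37 (1992).

## Appendix A. Proofs of the probabilistic bounds

Write $[Q-\mu]^+=Q-\mu+U$, where $U=[\mu-Q]^+$. Since $U_j>0$ implies $Q_j<\mu_j$,
$$(Q-p)^TU\le\|\mu\|^2\qquad\text{for all }p\succeq0.\tag{A.1}$$

### A.1. Proof of Lemma 5.1

**Attraction.** Let $W_k$ be the closure of the set of states reachable by $\epsilon$-JF trajectories with at most $k$ jumps in $H$. By nonexpansiveness, $W_k$ is invariant under rates within $\epsilon$ of $\lambda^*$. Also, $W_k+\mathbb R_+e_j\subset W_{k+1}$ for $j\in H$, and $q_m=0$ on $W_k$ for $k\le n$.

The next step follows [10]. For $q\notin W_k$, let $p$ be a nearest point of $W_k$, and put $u=(q-p)/\|q-p\|$. The fluid path from $p$ with rate $\lambda^*+\epsilon u\succeq0$ stays in $W_k$. Hence $u^T(\lambda^*+\epsilon u-\nu)\le0$ for some $\nu\in\operatorname{conv}\mathcal M(p)$. By (2.1),
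$$u^T(\lambda^*-\mu)\le-\epsilon\qquad\text{for all }\mu\in\mathcal M(q).\tag{A.2}$$

**Big arrivals.** Put $K=8(r+2)$, $x_s=x+\beta s$, and $b_s=x_s/(K\log x_s)$. For large $x$, the thresholds $b_s$ increase with $s$. For $t<T$, call $A_j(t)$ *big* if it exceeds $b_{T-t}$.

For large $x$, the inequality $b_s<a$ implies $a>x/\log^2x$ and $\sqrt{x_s}<Ka\le a^2$. It therefore implies $x_s<4Ka\log a$. Thus the expected number of big arrivals at queue $j$ is at most $4KG_j/\beta$.

Let $\mathcal E$ be the event that there are no big arrivals outside $H$, and at most $n$ in $H$. A sum of independent indicators with mean $\Lambda$ is at least $n$ with probability at most $\Lambda^n/n!\le(e\Lambda/n)^n$. Hence $\mathbb P(\mathcal E^c)$ is bounded by the last two terms of (5.2), with $C=4eK$.

**One step.** Split $A=S+Y+J$, where $S_j=\min\{A_j,x^{1/4}\}$. The excess is assigned to $J_j$ if the arrival is big, and to $Y_j$ otherwise. Write $|Y|=\sum_jY_j$.

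Let $k(t)$ count the big arrivals in $H$ before time $t$, and put $D(t)=d(Q(t),W_{k(t)})$. On $\mathcal E$, we have $Q_m(T)\le D(T)$ and
$$D(t+1)\le d\big([Q(t)-\mu(t)]^++S(t),\,W_{k(t)}\big)+|Y(t)|.$$

If $D(t)\le x$, the right-hand side is at most $2x+|Y(t)|$. In this case, set $\xi(t)=0$.

If $D(t)>x$, choose $p$ and $u$ as above, measurably, and set $\xi(t)=u^T(S(t)-\mathbb ES(t))$. By (A.1),
$$\big\|[Q-\mu]^++S-p\big\|^2\le D^2+2D\,u^T(S-\mu)+O(x^{1/2}).$$
Use $\sqrt{D^2+a}\le D+a/(2D)$, together with (A.2) and (5.1). For large $x$, on $\mathcal E$,
$$D(t+1)-D(t)\le-\beta+\frac\beta{16}+O(x^{-1/2})+\xi(t)+|Y(t)|\le-\frac\beta2+\xi(t)+|Y(t)|.$$

**Summing the steps.** Suppose that $\mathcal E$ occurs and $D(T)>4x$. Let $T-s$ be the last time at which $D\le x$. Then
$$\sum_{t=T-s}^{T-1}\big(\xi(t)+|Y(t)|\big)>2x+\frac{(s-1)\beta}2\ge\frac{x_s}2.$$

Now fix $s$. The $\xi(t)$ are martingale differences bounded by $\sqrt\ell\,x^{1/4}$. Azuma's inequality and $s\le x_s/\beta$ give, for large $x$,
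$$\mathbb P\Big(\sum\xi(t)>\frac{x_s}4\Big)\le\exp\Big(-\frac{\beta x_s}{32\ell\sqrt x}\Big)\le\exp\Big(-\frac{x_s^{3/8}}{32\ell}\Big)\le x_s^{-r-2}.$$
In the same window, the $Y_j(t)$ are independent and lie in $[0,b_s]$. Their means sum to at most $s\beta/16\le x_s/16$. Since $e^a\le1+2a$ on $[0,1]$,
$$\mathbb P\Big(\sum|Y(t)|>\frac{x_s}4\Big)\le\exp\Big(\frac{x_s/8-x_s/4}{b_s}\Big)=x_s^{-r-2}.$$
Finally, $\sum_{s\ge1}2x_s^{-r-2}\le x^{-r-1}/\beta\le x^{-r}$. A union bound proves (5.2). ∎

### A.2. Proof of Lemma 5.2

Write $\delta=\delta_T$, $\lambda'=\lambda^*-\delta\mathbf 1_H$, and $\Delta=\lfloor\delta^3T\rfloor$. All constants below depend only on $C$ and the arrival laws.

Let the witness $q$ have a jump of size $a_i$ at queue $j_i$ and time $\tau_i$, for $i=1,\dots,n$. Put $p(t)=Tq(t/T)$. Block $i$ consists of the $\Delta$ slots starting at $\lfloor T\tau_i\rfloor$. For large $T$, the blocks are disjoint and lie in $[0,T)$, and $Ta_i>\Delta$.

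Let $\mathcal E$ be the event that both of the following hold:

- In each block $i$, one arrival at queue $j_i$ lies in $[Ta_i,Ta_i+\Delta]$, and every other arrival in $H$ is at most $\Delta$.
- Outside the blocks, every arrival in $H$ is at most $b$.

Since $\Delta\,\mathbb P(A>\Delta)\to0$, the requirement on one block has probability at least
$$\frac{\Delta^2}2\cdot\frac{L((C+1)T)}{((C+1)T)^2}\ge c\,\delta^6L(T).$$
The second requirement has probability at least $(1-1/T)^{\ell T}\ge4^{-\ell}$. Thus
$$\mathbb P(\mathcal E)\ge4^{-\ell}\big(c\,\delta^6L(T)\big)^n.\tag{A.3}$$

Condition on $\mathcal E$. The blocks and the remaining slots are still mutually independent. Outside the blocks, $A(t)$ now has mean $\lambda'$. By (5.3), its variances sum to $O(1+b^2/T)$.

Let $e(t)=Q(t)-p(t^-)$, so that $e(0)=0$. In a slot outside the blocks,
$$e(t+1)=e(t)+(A(t)-\lambda')+\Big(\int_t^{t+1}\nu(s)\,ds-\mu(t)+U(t)\Big),$$
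where $\nu(s)\in\operatorname{conv}\mathcal M(p(s))$. The last bracket is bounded. Its inner product with $e(t)$ is bounded above by a constant, by (2.1), (A.1), and $\|p(s)-p(t)\|=O(1)$. Therefore
$$\mathbb E\|e(t+1)\|^2\le\mathbb E\|e(t)\|^2+O(1+b^2/T).$$

Across a block, the increment of $e$ has $L^2$ norm $O(\Delta)$. Indeed, the designated arrival differs from the jump by at most $\Delta$. Service, fluid drift and arrivals outside $H$ contribute $O(\Delta)$. Given the position of the designated arrival, the other arrivals in $H$ are independent, with bounded means and second moments $O(\Delta)$.

Combining these estimates by Minkowski's inequality and induction gives
$$\big(\mathbb E[\|e(T)\|^2\mid\mathcal E]\big)^{1/2}=O\big(\sqrt T+b+n\Delta\big)=o(\delta T).$$
Since $p_m(T)\ge\delta T/C$, we obtain $\mathbb E[Q_m(T)\mid\mathcal E]\ge\delta T/(2C)$ for large $T$. Multiply by (A.3). Because $n\ge1$ and $\delta\to0$, an extra factor $\delta^n$ absorbs all constants. ∎

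## Appendix B. Proofs of lemmas for Theorem 4.1

### B.1. Proof of Lemma 6.1

Work first in coordinates $0,\dots,4$. Let $S$ be the cyclic shift $Se_i=e_{i+1}$. Then $\pi_j=S^j\pi_0S^{-j}$, so $X^g=S^gN^gX^0$, where $N=S^{-1}\pi_0$. Explicitly,
$$NX=\big(X_1+\theta z_0(X),\ X_2,\ X_3,\ X_4,\ 0.002X_2+0.014X_3+0.08X_4\big).$$
The number $\zeta=\theta\omega$ is a root of $P(t)=t^2+0.12t+0.01$, and
$$(t-0.2)P(t)=t^3-0.08t^2-0.014t-0.002.$$
Consequently $Ne_0=\theta e_0$ and $Nv=\zeta v$, where
$$v=\Big(\frac{1-\theta\zeta^4}{\zeta-\theta},\ 1,\ \zeta,\ \zeta^2,\ \zeta^3\Big).$$
For a small $\rho>0$, take $X^0=e_0+\rho\operatorname{Re}v$. Then
$$X^g=\theta^gS^g\big(e_0+\rho\operatorname{Re}(\omega^gv)\big).\tag{B.1}$$

The form $z_4$ vanishes on both $e_0$ and $v$. The forms $z_1,z_2,z_3$ are negative at $e_0$, and $z_0(e_0)=1$. Hence, for small $\rho$ and all $g$, we have $z_j(X^g)>0$ only when $j\equiv g\pmod5$. Likewise, $z_j(e_i)>0$ only when $j=i$, and $\pi_ie_i=\theta e_{i+1}$. This proves the first assertion of (a). The bounds in (a) and (b), and the bound on $X^0$, follow from (B.1) for small $\rho$.

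For (c), define $\psi(X)=\sum_{i=1}^4c_iX_i$, where $(1+t)P(t)=\sum_{i=1}^4c_it^{i-1}$. All $c_i$ are positive, and $\psi(e_0)=\psi(v)=0$. Reduce $\rho$ so that $\theta^{-g}\psi(X^g)\ge\frac12\min_ic_i$ whenever $5\nmid g$.

Since $\zeta$ is not real, there are unique real numbers $a_\chi,b_\chi$, continuous in $\chi$, with $v_0+a_\chi+b_\chi\zeta=-\bar\chi/\rho$. Set
$$\varphi_\chi(X)=X_0+a_\chi X_1+b_\chi X_2+\Lambda\psi(X)+X_5.$$
If $5\mid g$, then (B.1) gives
$$\varphi_\chi(X^g)=\theta^g\big(1-\operatorname{Re}(\bar\chi\omega^g)\big)=\theta^g|\chi-\omega^g|^2/2.$$
A sufficiently large $\Lambda$, independent of $\chi$, gives the remaining inequalities. ∎

### B.2. Proof of Lemma 6.2

Write $\varphi=\varphi_\chi$. Since $\chi\notin\Omega$, this form is positive on every token.

We show that, for small $\epsilon\le\kappa$, every $\epsilon$-JF trajectory of the core network with at most $n$ jumps in $H$ satisfies $\varphi(X)\ge0$. This suffices. By (6.2), appending $q_m\equiv0$ then gives a trajectory of $\mathcal N_\chi$ for any $\lambda_m(\cdot)\in[0,2\kappa]$, and trajectories are unique.

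Fix a time $t_1$. Let $t_0\le t_1$ be the last time at which $y=0$, and put $\tau=t_1-t_0$. We have $X(t_0)=x(t_0)\succeq0$, which settles the case $\tau=0$. If $\tau>0$, define
$$\tilde X(t)=X(t)+2\epsilon(t-t_0+\tau)\mathbf 1,\qquad t\in[t_0,t_1].$$

There is no reflection in $y$ on $(t_0,t_1]$. Reflection in $x$ adds a nonnegative vector to $\dot X$, and the added drift $2\epsilon\mathbf 1$ dominates the rate perturbation. By (2.2) and (P1), almost everywhere,
$$\dot{\tilde X}=\sum_{j=0}^4\alpha_j(t)d_j+I(t).\tag{B.2}$$
Here $\alpha_j$ is the fraction of service given to schedule $s_j$. The vector $I(t)$ is a nonnegative combination of tokens of generation 0, with $\sigma(I)\ge\frac12(1-\sum_{j\le4}\alpha_j)$. By (P2), $\alpha_j(t)>0$ implies $z_j(\tilde X(t))\ge1.8\epsilon\tau$.

Call the initial vector $\tilde X(t_0)$, the input $I(t)\,dt$, and the jumps at $x_5$ *injections*. Let $J$ be their total mass on $[t_0,t_1]$.

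**Step 1: representation by tokens.** We claim that, for every $t\in[t_0,t_1]$, there is a finite representation
$$\tilde X(t)=\sum_ic_iY_i,\qquad Y_i\text{ tokens},\quad c_i\ge0,\quad\sum_ic_i\le2J.\tag{B.3}$$

Partition $[t_0,t]$ into short intervals, with the jump times among the endpoints. Build the increment over each interval by first adding its injections, and then adding the terms $a_jd_j$ one at a time, where $a_j=\int\alpha_j$. The drifts are bounded. Thus, for a fine enough partition, $z_j\ge\epsilon\tau\ge a_j$ at the current point whenever a term with $a_j>0$ is added.

Suppose that the current point is $\sum_ic_iY_i$, and let $Z=\sum_ic_iz_j(Y_i)^+\ge a_j$. For each $Y_i$ with $z_j(Y_i)>0$, transfer the fraction $a_j/Z$ of its coefficient to the token $\pi_jY_i$. This adds exactly $a_jd_j$ and preserves the sum of the coefficients. Injections contribute at most $2J$ to that sum, by Lemma 6.1(b). This proves (B.3).

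In particular, $\sigma(\tilde X)\ge0$ and $z_j(\tilde X)\le(1+\theta/2)\sigma(\tilde X)$.

**Step 2: a fixed fraction of the mass survives.** Consider one of the at most $n+1$ jump-free intervals in $[t_0,t_1]$. Let $t'$ be its first time, if there is one, at which some $s_j$ with $j\le4$ has maximum weight. By (P2), for every $i$,
$$s_i(t')\le s_j(t')\le Kz_j(X(t'))\le K(1+\theta/2)\,\sigma(\tilde X(t')).$$

After $t_0$, the inequality $s_i\ge0$ implies $h_i\ge3y>0$. By (P3) and (6.1), the integral of $\sum_{j\le4}\alpha_j$ over this interval is therefore at most $(1+\theta)\sigma(\tilde X(t'))$. The mass removed by the terms $d_j$ is at most $(1-\theta^2)\sigma(\tilde X(t'))$.

Hence the mass at the end of the interval is at least $\theta^2$ times the sum of its starting mass and its injected mass. Induction over the intervals gives
$$\sigma(\tilde X(t_1))\ge\theta^{2n+2}J.\tag{B.4}$$

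**Step 3: a positive margin.** In (B.3), tokens of generation at least $2n+4$ have total mass at most $4\theta^{2n+4}J$. By (B.4), the earlier generations carry mass at least $\theta^{2n+2}J/2$ at time $t_1$. There are finitely many such tokens, and $\varphi$ is positive on all tokens. Thus $\varphi(\tilde X(t_1))\ge c_nJ$, where $c_n>0$ depends only on $n$ and $\chi$.

Let $a=\int_{t_0}^{t_1}\sum_{j\le4}\alpha_j$. The mass is nonnegative, so $(1-\theta)a\le J$. The lower bound on $\sigma(I)$ gives $\tau-a\le2J$. Hence $\tau\le4J$, and
$$\varphi(X(t_1))\ge c_nJ-4\epsilon\tau\,\varphi(\mathbf 1)\ge\big(c_n-16\epsilon\,\varphi(\mathbf 1)\big)J.$$
This is nonnegative for small $\epsilon$. ∎

### B.3. Proof of Lemma 6.3

We first construct a core trajectory with rate $\lambda^*-\delta\mathbf 1_H$. At time zero, make a jump at $h_5$ whose size is such that, under schedule $s_5$, the form $s_5$ reaches zero at time 1. By (P3), this schedule has maximum weight on $[0,1]$.

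Put $t_g=1+\sum_{k<g}u_k\le4$. We maintain the following property: just before time $t_g$, all the forms $s_i,\tilde s_i$ are nonpositive, and
$$X(t_g)=X^g-\delta t_ge_5.$$
This holds for $g=0$.

For $g<G$, let $j=g\bmod5$. At time $t_g$, make a jump at $h_j$ that raises $s_j$ to $(K-\delta)u_g$, and use schedule $s_j$. The deficits at $h_j$ and $x_5$ give $\dot s_j=-K-\delta+2\delta$, while $\dot z_j=-1$. Hence
$$0\le s_j=(K-\delta)z_j(X)\le Kz_j(X)\qquad\text{on }[t_g,t_{g+1}].$$
In particular, $\tilde s_j\le s_j$. All other forms remain nonpositive by (P3), so $s_j$ has maximum weight throughout. The drifts of $x$ and $y$ are nonnegative, so they need no reflection. At time $t_{g+1}$ we have $s_j=\tilde s_j=0$, and the property holds for $g+1$.

Write $\varphi=\varphi_\chi$. Along this trajectory, $\varphi(X)$ is piecewise linear, with $\varphi(X(t_g))=\varphi(X^g)-\delta t_g$. For small $\delta$ and $|\chi-\omega^G|\le\delta$, Lemma 6.1(c) shows that this value is positive for $g<G$. For $g=G$, it is at most $\delta^2/2-\delta\le-\delta/2$.

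Thus $\varphi(X)$ first becomes negative just after some time $t^*\in(t_{G-1},t_G)$. On the last segment it decreases at the constant rate $\varphi(e_4)-\theta+\delta$. This rate is at least $0.9$ and is bounded above uniformly in $\chi$. Hence $t_G-t^*\ge c\delta$ for a constant $c>0$.

Apply the same jumps in $\mathcal N_\chi$. Until $t^*$, its trajectory is the core trajectory with $q_m=0$ appended. After $t^*$, its core coordinates satisfy (2.2) with an additional drift of norm at most $\kappa\|\nabla\varphi\|$.

For two solutions $q,p$ with reflection terms $r,r'$, we have $(q-p)^T(r-r')\le0$. Together with (2.1), this shows that the distance from the core trajectory is at most $\kappa\|\nabla\varphi\|(t-t^*)$. Therefore, in $\mathcal N_\chi$,
$$-\varphi(X(t))\ge\big(0.9-\kappa\|\nabla\varphi\|^2\big)(t-t^*)>2\kappa(t-t^*)\ge2q_m(t),\qquad t^*<t\le t_G.$$
By (6.2), only alarm versions are used on this interval. Hence $q_m(t_G)=\kappa(t_G-t^*)\ge c\kappa\delta$.

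The jump sizes and segment lengths are bounded above and below by positive constants depending only on $G$. Dividing time and space by $t_G$ gives the witness. ∎

## Appendix C. Proof of Lemma 7.1

### C.1. Parts (a) and (c)

Consider the three-queue network obtained by deleting queue 4 and the vector $\mu^4$. It suffices to show that $w\ge0$ on its trajectories. Indeed, (3.2) then shows that appending $q_4\equiv0$ gives a trajectory of the original network for any $\lambda_4(\cdot)\in[0,6]$, and trajectories are unique.

We repeatedly use the following fact. An absolutely continuous function that starts nonpositive stays nonpositive if its derivative is nonpositive almost everywhere on the set where the function is positive.

A rate perturbation of norm $\epsilon$ changes the drifts of $y,z,v,s,w$ by at most $\epsilon,\sqrt2\epsilon,\sqrt2\epsilon,7\epsilon,\sqrt6\epsilon$, respectively. Jumps preserve $y$ and $z$, and increase $w$.

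**The inequality $z\ge0$.** This argument applies to both nominal rates. If $z<0$, then $y>0$. The vector $\mu^2$ cannot have maximum weight, since $v\le0\le s$ would imply $z\ge0$. Under $\mu^1$ and $\mu^3$, we have $\dot z\ge1-\sqrt2\epsilon>0$, and reflection in $x$ only increases $z$. Hence $z\ge0$ at all times.

Consequently, the unique maximizer among the listed vectors is $\mu^1$ when $v>0$, $\mu^2$ when $v<0<s$, and $\mu^3$ when $s<0$.

**Part (c).** If $w<0$, then $y>0$ and $s=5w-7z<0$. At $\lambda^*=(2,2,1,5)$, the nominal drift of $w$ under $\mu^3$ is 1. Thus $\dot w\ge1-\sqrt6/3>0$ whenever $w<0$. It follows that $w\ge0$ for any number of jumps.

**Part (a).** Let $\epsilon=\epsilon_n$. Suppose that $y\le Rz$ at the start of a jump-free interval, where $2\le R\le n+2$. Define
$$F=y+\tfrac13\min\{s^+,3z\}-(R+1)z.$$
Initially $F\le0$. If $F>0$, then $x\ge y>0$, so there is no reflection in $x$ or $y$.

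Where $F>0$ and either $s=0$ or $v=0$, we also have $h>0$. There, both $s$ and $v$ have strictly negative drift under all three vectors, so such times form a null set. At the other times with $F>0$, the table in Section 3 gives
$$\dot F\le\begin{cases}1+\epsilon-R(1-2\epsilon),&v>0,\\-14+4\epsilon+2(R+1)\epsilon,&v<0<s,\\-2+\epsilon,&s<0.\end{cases}$$
All three bounds are negative. Thus $F\le0$, and $y\le(R+1)z$ throughout the interval. Starting from $R=2$ and passing through at most $n+1$ intervals, we obtain $y\le(n+3)z$ at all times.

We now show that $w\ge2\epsilon y$. This is clear if $y=0$. If $s\ge0$, then $w\ge7z/5\ge14\epsilon y$. In the remaining region, $s<0$ and $y>0$, so
$$\frac d{dt}(2\epsilon y-w)\le2\epsilon(-2+\epsilon)+\sqrt6\,\epsilon<0.$$
Hence $w\ge2\epsilon y\ge0$ at all times. ∎

### C.2. Part (b)

Use the rate $(1-\delta,2,1,5)$. Make a jump of size $11+\delta$ at time zero. Under $\mu^1$, the state at time 1 is $(2,2,1,0)$, where $v=0$ and $z=1$.

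Next use $\mu^2$ until $s$ falls from 3 to 0. This passage lasts $3/(45+5\delta)\in[1/16,1/15]$ and preserves $z=1$. At its end, a jump of size $3/5$ restores $v=0$, and the passage can be repeated. Throughout, $y(t)=t$ and $w>0$. By (3.2), the vectors used have maximum weight, and $q_4$ stays zero.

Stop jumping when a passage first ends at a time $Y\ge12/\delta$. Then $Y\le13/\delta$, and there have been at most $16Y\le208/\delta$ jumps. At time $Y$,
$$h=Y+\tfrac25,\qquad x=Y+1,\qquad w=\tfrac75.$$

Now use $\mu^3$. Both $s$ and $v$ decrease, while $\dot w=-\delta$ and $\dot h=-3-\delta$. The sum $h+w$ reaches zero after a time
$$t'=\frac{Y+9/5}{3+2\delta}\in[Y/4,\,Y/2].$$
At that moment, $h=-w=\delta t'-7/5\ge8/5$, $x\ge Y/2$, and $2y=x+2h$. The first three queues have therefore stayed positive.

Finally, mix $\mu^4$ and $\mu^3$, giving $\mu^4$ the fraction $\alpha=(9+2\delta)/45$. The drift is
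$$(-3-\delta+2\alpha,\ -1+\alpha,\ -2-2\alpha,\ -1+6\alpha).$$
It preserves the tie $h+w+6q_4=0$. It also gives $\dot v=-2-\delta+\alpha<0$ and $\dot s=-7-5\delta+14\alpha<0$, so $\mu^3$ and $\mu^4$ keep maximum weight. Since $\dot h\ge-3$, this phase can run for time $1/2$ with the first three queues positive. Since $\dot q_4\ge1/5$, it ends with $q_4\ge1/10$.

The total duration lies in $[12/\delta,20/\delta]$. Dividing time and space by this duration gives a $(\delta,320)$-witness. ∎
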